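# A Short Convergence Proof of the Subspace Search Method for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Wei's convergence theorem for the subspace search method. The theorem concerns a strictly convex quadratic function on a bounded box, whose Hessian is an M-matrix or is strictly block diagonally dominant. We show that the upper limits of the errors form a nonnegative vector $\delta$ with $C\delta\le 0$, where $C$ is a comparison matrix of the Hessian. Either hypothesis then forces $\delta=0$. No descent estimate, contraction mapping or theory of matrix splittings is needed, and the block dominance may be measured in any operator norms.

*Key words:* Subspace search method, Box constraints, Block Jacobi iteration, Comparison matrix

## 1. Introduction

The problem studied here is

$$\min\ f(x)=\tfrac12x^THx+b^Tx\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n:\ l\le x\le u\},\tag{1.1}$$

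where $b,l,u\in R^n$ and $l\le u$. The matrix $H$ is symmetric and positive definite throughout, so (1.1) has exactly one solution $x^*$.

The subspace search method of Wei [11] partitions the variables into blocks and minimizes over all the blocks in parallel. Theorem 3.4 of [11] asserts its convergence when $H$ is a nonsingular M-matrix or is block diagonally dominant. Write $H=H_1+H_2$, where $H_1$ is the block diagonal part. Three kinds of argument are in use for results of this type.

The first is the descent argument of [11]; see also [3, Section 5.3] and [6]. One shows that $H_1-H_2$ is positive definite, estimates the decrease of $f$, deduces that the steps tend to zero, and verifies optimality at an accumulation point. The second writes the iteration as a projection in the $H_1$-norm, as is done for a regularized version in [4]. One combines the nonexpansiveness of this projection with a bound on the spectrum of $H_1^{-1}H_2$, which has to be derived from the hypotheses on $H$. The third, and the closest to ours, estimates the error block by block and constructs a weighted maximum norm or a vectorial norm in which the iteration contracts [2, Chapter 3], [7], [9]; see also [8]. Each argument needs a quantity that decreases at every step.

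In this paper no such quantity is sought. The sequences $x^k$ and $x^{k+1}$ have the same upper limits, so the distinction between old and new variables, and with it the splitting $H_1+H_2$, disappears as soon as upper limits are taken. For an M-matrix the argument is this. Put $\delta_r=\limsup_k|x_r^k-x_r^*|$ for each coordinate $r$. Two first order conditions give $H\delta\le0$. Hence $\delta^TH\delta\le0$, and $\delta=0$. The same inequality, written for blocks, settles the dominant case. Thus the auxiliary result on $H_1-H_2$ or $H_1^{-1}H_2$, the construction of a contracting norm, and the analysis of accumulation points are all removed.

The ingredients have earlier sources. The estimate (3.3) below is the usual first step of the third approach, and comparison matrices of our kind occur in [5] and [9]. Working with a partition finer than that of the algorithm is an idea found in Miellou and Spiteri [7]. Taking upper limits in a system of inequalities is a familiar device in the stability theory of delay equations. What we add is the observation that this device replaces everything that usually follows (3.3). The argument uses the boundedness of $\Omega$, which is assumed in [11], and like the theorem of [11] it gives no rate of convergence.

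Section 2 recalls the algorithm and fixes the hypotheses. Section 3 contains the proof and two examples.

## 2. Description of the Algorithm

Partition the indices $1,\dots,n$ into $t$ blocks, not necessarily of equal size, and denote the corresponding subvectors and submatrices by $x_i\in R^{n_i}$ and $H_{ij}$. Up to an additive constant, the $i$-th subproblem of [11] at the point $x^k$ has the objective function

$$\tfrac12(x_i-x_i^k)^TH_{ii}(x_i-x_i^k)+(x_i-x_i^k)^T(Hx^k+b)_i .$$

Again up to a constant, this is $f$ with the other blocks fixed at their values in $x^k$. The method can therefore be stated as follows.

**Algorithm A** (Wei [11]). Choose $x^0\in\Omega$. For $k=0,1,2,\dots$:

(i) For $i=1,\dots,t$, let $y^{k,i}$ be the unique minimizer of $f$ among the points of $\Omega$ that agree with $x^k$ outside block $i$.

(ii) Put $\hat x_i^k=y_i^{k,i}$ for all $i$, and $x^{k+1}=\hat x^k$.

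The stopping test of [11] only truncates this sequence, and is omitted.

We consider three hypotheses on $H$.

**(a)** $H$ is a nonsingular M-matrix. Besides positive definiteness, we use only that its off-diagonal entries are nonpositive.

**(b)** $H$ is strictly block diagonally dominant [5] in the Euclidean norm:

$$\sum_{j\ne i}\|H_{ij}\|_2<\|H_{ii}^{-1}\|_2^{-1},\qquad i=1,\dots,t.\tag{2.1}$$

**(c)** For some norms $\|\cdot\|$ on the spaces $R^{n_i}$, the operator norms $a_{ij}=\|H_{ii}^{-1}H_{ij}\|$ satisfy

$$\sum_{j\ne i}a_{ij}<1,\qquad i=1,\dots,t.\tag{2.2}$$

Hypothesis (c) is included because [11] refers to [1] for block dominance and does not fix a norm. It contains (b) and the analogue of (b) in any operator norms. It also contains weighted dominance, $\sum_{j\ne i}a_{ij}w_j<w_i$ with $w>0$, as one sees on dividing the $i$-th norm by $w_i$. Irreducible dominance is a special case of the latter, with a Perron vector as $w$ (see [10]). Weak dominance alone does not imply convergence, as Example 1 shows.

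Next, subdivide the blocks into nonempty index sets $I,J,\dots$, called *cells*. We shall take as cells either the single indices or the blocks themselves. Choose a norm $|\cdot|$ on each $R^I$, and define the *comparison matrix* $C$ by

$$C_{II}=\min_{|p|=1}p^TH_{II}\,p,\qquad C_{IJ}=-\max_{|p|=|q|=1}p^TH_{IJ}\,q\quad(I\ne J).\tag{2.3}$$

It is symmetric, with positive diagonal entries and nonpositive off-diagonal entries. Finally, let $\delta$ be the vector with components

$$\delta_I=\limsup_{k\to\infty}|x_I^k-x_I^*|.\tag{2.4}$$

These numbers are nonnegative, and finite because $\Omega$ is bounded. The sequence $x^k$ converges to $x^*$ if and only if $\delta=0$.

## 3. Convergence Results

One lemma is needed. It holds for every symmetric positive definite $H$.

**Lemma 3.1.** *Let $x^k$ be generated by Algorithm A. For any choice of cells and norms,*

$$C\delta\le0\quad\text{componentwise.}\tag{3.1}$$

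*Proof.* Fix a cell $I$, contained in block $i$, and write $y=y^{k,i}$ and $e=y-x^*$. Since $\Omega$ is a box, $y$ remains feasible for its subproblem when $y_I$ is moved towards $x_I^*$, and $x^*$ remains in $\Omega$ when $x_I^*$ is moved towards $y_I$. Neither move can decrease $f$, so

$$e_I^T(Hy+b)_I\le0\le e_I^T(Hx^*+b)_I.\tag{3.2}$$

Subtraction gives $e_I^TH_{II}e_I\le-\sum_{J\ne I}e_I^TH_{IJ}e_J$. Using (2.3) and dividing by $|e_I|$, we obtain

$$C_{II}\,|e_I|\le\sum_{J\ne I}(-C_{IJ})\,|e_J|,\tag{3.3}$$

which is also true if $e_I=0$. Now $e_J=x_J^{k+1}-x_J^*$ if $J$ lies in block $i$, and $e_J=x_J^k-x_J^*$ otherwise. In both cases $\limsup_k|e_J|=\delta_J$. Taking upper limits in (3.3) gives $(C\delta)_I\le0$. ∎

The following statement contains Theorem 3.4 of [11].

**Theorem 3.2.** *Let $H$ be symmetric positive definite and satisfy* (a), (b) *or* (c). *Then, for every $x^0\in\Omega$, the sequence $x^k$ of Algorithm A converges to the solution $x^*$ of* (1.1). *In particular, $\hat x^k-x^k\to0$, the only accumulation point of $x^k$ is $x^*$, and $\hat x^{k_0}=x^{k_0}$ implies $x^{k_0}=x^*$.*

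*Proof.* It suffices to show that $\delta=0$. The other assertions then follow, since $\hat x^k=x^{k+1}$ and since $\hat x^{k_0}=x^{k_0}$ makes the sequence constant from $k_0$ on.

(a) Take the single indices as cells, with the absolute value as norm. Then $C=H$. By (3.1) and $\delta\ge0$ we have $\delta^TH\delta\le0$, so $\delta=0$.

(b) Take the blocks as cells, with the Euclidean norm. Then (2.1) says that the row sums $s_i$ of the symmetric matrix $C$ are positive. Adding the inequalities (3.1) gives $\sum_is_i\delta_i\le0$, so $\delta=0$.

(c) Take the blocks as cells, with the norms $|p|=(p^TH_{ii}p)^{1/2}$, so that $C_{ii}=1$. For $i\ne j$, let $p,q$ attain the maximum $\gamma=-C_{ij}$ in (2.3). In the inner product defined by $H_{ii}$, the vector $p$ maximizes the product with $H_{ii}^{-1}H_{ij}q$ among unit vectors, and the corresponding statement holds for $q$. The equality case of the Cauchy–Schwarz inequality therefore gives

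$$\gamma p=H_{ii}^{-1}H_{ij}\,q,\qquad\gamma q=H_{jj}^{-1}H_{ji}\,p.$$

Taking the norms $\|\cdot\|$ and multiplying, we find $\gamma^2\le a_{ij}a_{ji}$. Hence $2\gamma\delta_i\delta_j\le a_{ij}\delta_i^2+a_{ji}\delta_j^2$. Summation over the pairs $i<j$, as in the Schur test, yields

$$0\ge\delta^TC\delta\ge\sum_{i=1}^t\Big(1-\sum_{j\ne i}a_{ij}\Big)\delta_i^2,$$

and $\delta=0$ by (2.2). ∎

Corollary 3.5 of [11] concerns dominance of the individual entries $h_{rs}$ of $H$. It is the case $w=(1,\dots,1)^T$ of the next consequence of the lemma.

**Corollary 3.3.** *Let $H$ be symmetric positive definite, and suppose that some vector $w>0$ satisfies*

$$h_{rr}w_r>\sum_{s\ne r}|h_{rs}|\,w_s,\qquad r=1,\dots,n.\tag{3.4}$$

*Then the conclusions of Theorem 3.2 hold for every partition into blocks.*

*Proof.* Take the single indices as cells, with the absolute value as norm. Then $Cw>0$ by (3.4), while $(Cw)^T\delta=w^TC\delta\le0$ by (3.1). Hence $\delta=0$. ∎

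We close with two examples. The first shows that the dominance in [11] cannot be understood in the weak sense. The second concerns the test problems used there.

**Example 1.** Let $n=t=3$, $b=0$, $\Omega=[-1,1]^3$, and

$$H=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad x^0=\frac12\begin{pmatrix}1\\1\\1\end{pmatrix}.$$

The matrix is positive definite, and the two sides of (2.1) are equal in every row. Algorithm A replaces each coordinate by minus the mean of the other two. Thus $x^k=(-1)^kx^0$. The steps do not tend to zero, and neither accumulation point is the solution $x^*=0$.

**Example 2.** The matrices of Table 1 in [11] are the sum of the identity and $vv^T$, where $\|v\|_2=1$. Put $w_r=|v_r|$ if $v_r\ne0$, and $w_r=1$ otherwise. Condition (3.4) reads $(1+v_r^2)|v_r|>(1-v_r^2)|v_r|$ in the first case and $1>0$ in the second. By Corollary 3.3, the method converges on these problems for every partition and every feasible initial point.
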